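\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\pa}{\operatorname{pa}}

\begin{document}
\title{Multiple Stopping Time POMDPs without Total Positivity: A Mixing Law for the Stopping Sets and Its Converse on a Face}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A broadcaster who places at most $L$ advertisements in a live stream faces a multiple stopping problem for a hidden Markov chain. Krishnamurthy, Aprem and Bhatt proved that the optimal policy has switching curves and nested, connected stopping sets $S^1,\dots,S^L$, provided the transition and observation matrices are totally positive and the rewards satisfy a drift condition. This paper studies the discounted problem without these assumptions. (i)~For every chain and every sensor, a mixture of a belief in $S^l$ and a belief in $S^m$ lies in $S^{l+m-1}$. When some reward is positive, this gives star-shaped stopping sets with Lipschitz switching curves. Under a monotonicity condition across stages, the mixing law extends to stage-dependent rewards and to advertisements that drive viewers away. (ii)~On a face of the belief simplex the law is also sufficient. Every closed nested family that obeys it is exactly the family of stopping sets on a face of one fixed finite chain, for a suitable sensor with a countable alphabet. (iii)~Each of three explicit conditions makes the continuance sets star-shaped as well. Two allow any sensor, and the third is strictly weaker than the original assumptions.
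\end{abstract}
\begin{IEEEkeywords}
multiple stopping, POMDP, structural result, switching curve, star-shaped set, advertisement scheduling
\end{IEEEkeywords}

\section{Introduction}
An advertisement (ad) in a live stream earns most when the audience is engaged. The owner of the channel sees engagement only through noisy signals, such as the viewer count, and has a limited number of ads to place. The optimal schedule depends on a posterior distribution and is hard to compute. In practice one searches over a parametric class of policies, so it is important to know which shapes an optimal policy can have.

{\em Problem Formulation:} Krishnamurthy, Aprem and Bhatt~\cite{KAB16} model this task as a partially observed Markov decision process (POMDP) with $L$ stops. Let $S^l$ be the set of beliefs at which it is optimal to stop when $l$ stops remain. Their main theorem has three conclusions. The policy is monotone on lines through the best state $e_1$ and on lines through the worst state $e_S$. A switching curve separates a connected stopping set from a connected continuance set. The stopping sets are nested. The theorem assumes that the transition matrix $P$ and the observation matrix $B$ are totally positive of order two (TP2), and that both $r$ and $(I-\rho P)r$ are decreasing, where $r$ is the reward vector and $\rho$ the discount factor. These assumptions are restrictive: the last one fails for the YouTube model fitted in~\cite{KAB16} whenever $\rho>29/30$.

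We make two contributions, both for $\rho<1$:
\begin{itemize}
\item[1.)] We prove a structural law that holds for all $P$, $B$ and $r$. It yields every conclusion of~\cite[Theorem~1]{KAB16} except monotonicity on lines through $e_S$ and connectedness of the continuance sets. We obtain those two under weaker assumptions.
\item[2.)] We prove that, on a face of the belief simplex, closed nested stopping sets obey no other general restriction.
\end{itemize}

{\em Structural Results:} The law is
\begin{equation}\label{eq:mix}
\pi\in S^l,\quad \tilde\pi\in S^m,\quad l+m-1\le L
\qquad\Longrightarrow\qquad [\pi,\tilde\pi]\subset S^{l+m-1},
\end{equation}
where $[\pi,\tilde\pi]$ denotes the line segment. We call it the \emph{mixing law}. Theorem~\ref{thm:main} proves it in a model that also allows stage-dependent rewards, running rewards and loss of audience after each ad. This wider model needs one monotonicity condition across stages, which is automatic in the case analyzed in~\cite{KAB16}. Theorem~\ref{thm:cont} treats the continuance sets.

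The converse, Theorem~\ref{thm:converse}, is the harder part. For given $d$, $L$ and $\rho$ we construct one finite chain and one reward vector. By changing only the sensor, we obtain every closed nested family satisfying~\eqref{eq:mix} as the stopping sets for priors supported on $d$ designated states. The main step is a separation theorem for several nonconvex compact sets at once (Proposition~\ref{prop:sep}).

{\em Context:} The strongest earlier result we know for a belief simplex of arbitrary dimension is the journal version~\cite{KAB18} of~\cite{KAB16}. It shows that monotonicity of $r$ follows from the other assumptions, which it retains. Nakai~\cite{Nak85} obtained nested sets over a finite horizon. Hammar and Stadler~\cite{HS22} use these results to derive thresholds on a scalar belief in intrusion prevention.

Two parts of our structure are known without total positivity. The case $l=m=1$ of~\eqref{eq:mix} is Lovejoy's convexity theorem~\cite{Lov87}. For identical rewards, nesting follows from the decrease of the marginal value of an exercise right; see~\cite{MH04}. As noted in~\cite{KAB18}, the convexity argument does not carry over to $l\ge2$, since the marginal value is then a difference of convex functions.

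Several of our tools are classical. Recursion~\eqref{eq:Phi} is analogous to the recursion for one-step look-ahead functions in monotone multiple stopping~\cite[Corollary~2.1]{Ano26}. The indices in~\eqref{eq:mix} follow the pattern of Weyl's eigenvalue inequality~\cite{Ful00}. The insertion recursion~\eqref{eq:insert} comes from sequential assignment~\cite{DLR72,Ken86}. Condition (B3) below combines a change of numeraire with the usual likelihood ratio argument~\cite{Kri16}.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:structure} states the structural results and Section~\ref{sec:converse} their converse. Section~\ref{sec:examples} gives numerical examples. All proofs are in the appendices.

\section{Scheduling on a Live Channel: Model and Problem Formulation}\label{sec:model}
\subsection{Channel Model}
\begin{enumerate}
\item \textbf{Engagement:} $X_t$ is a Markov chain on $\{1,\dots,S\}$, $S\ge2$, with transition matrix $P$. The law of $X_0$ is a point $\pi$ of the simplex $\Pi\subset\R^S$, whose vertices are $e_1,\dots,e_S$.
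\item \textbf{Sensor:} At each time $t\ge1$ the owner observes $Y_t\in\mathcal Y\subset\mathbb Z$. Given the chain, the observations are independent, and $Y_t=y$ has probability $B(X_t,y)$. We write $B_y=\operatorname{diag}(B(1,y),\dots,B(S,y))$.
\item \textbf{Rewards:} At each time $t\ge0$, with $l\ge1$ stops left, the owner chooses \emph{Stop} or \emph{Continue}. Continuing earns $c_l(X_t)$. Stopping earns $r_l(X_t)$, uses one stop, and multiplies all later rewards by a retention factor $\gamma_l\in[0,1]$. Nothing is earned after the last stop, so we set $\gamma_1=0$ and $c_0=0$. Stops may be left unused.
\end{enumerate}
Rewards are discounted by $\rho\in(0,1)$.\footnote{The value $\rho=1$ is also admitted in~\cite{KAB16}, but then an optimal policy need not exist. Take $S=2$, $r=(1,0)'$, $P(1,1)=1$, $P(2,1)=1/2$ and an uninformative sensor. Starting from $e_2$, a later stop is always strictly better.}
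We say that the model has \emph{constant rewards} if $r_l=r$ and $c_l=0$ for all $l$. If in addition $\gamma_2=\dots=\gamma_L=1$, we call it the \emph{basic model}. The basic model is the one analyzed in~\cite{KAB16,KAB18}.

\subsection{Stochastic Dynamic Programming}
We work with unnormalized beliefs. Let $\mathcal F$ be the space of continuous functions $f:\R_+^S\to\R$ with $f(tx)=tf(x)$ for $t\ge0$, normed by $\|f\|=\max_\Pi|f|$. Define
\[
(Kf)(x)=\rho\sum_{y\in\mathcal Y}f(B_yP'x).
\]
The series converges uniformly on $\Pi$, where it equals $\rho$ times the expected value of $f$ at the next posterior. The operator $K$ is linear and order preserving, and $\|Kf\|\le\rho\|f\|$. It maps the linear function $v'x$ to $(\rho Pv)'x$.

By discounted dynamic programming~\cite{Kri16}, the value functions are the unique solution in $\mathcal F$ of
\begin{equation}\label{eq:bellman}
V_0=0,\qquad V_l=\max\{\,r_l'x+\gamma_lKV_{l-1},\ \ c_l'x+KV_l\,\},\qquad l=1,\dots,L,
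\end{equation}
and every policy that selects a maximizing action is optimal. The \emph{advantage of stopping} is
\[
D_l=(r_l-c_l)'x-K(V_l-\gamma_lV_{l-1}).
\]
The stopping and continuance sets are $S^l=\{\pi\in\Pi:D_l(\pi)\ge0\}$ and $C^l=\Pi\setminus S^l$.

\section{Optimal Scheduling for General Dynamics and Sensors: Structural Results}\label{sec:structure}
\subsection{Iteration on the Advantage Functions}
We iterate on the advantages rather than on the values. Write $a^\pm=\max(\pm a,0)$ and
\[
h_l=r_l-c_l-\rho P(r_l-\gamma_lc_{l-1}).
\]
For $f=(f_1,\dots,f_L)\in\mathcal F^L$, with $f_0=0$, put
\begin{equation}\label{eq:Phi}
(Gf)_l=\gamma_lf_{l-1}^+-f_l^-,\qquad (\Phi f)_l=h_l'x+K(Gf)_l .
\end{equation}
\begin{proposition}\label{prop:iter}
The vector $D=(D_1,\dots,D_L)$ satisfies $\Phi D=D$, and $\Phi^kf\to D$ for every $f\in\mathcal F^L$. Hence $D$ belongs to every nonempty closed subset of $\mathcal F^L$ that $\Phi$ maps into itself.
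\end{proposition}

\subsection{Structure of the Optimal Policy}
\subsubsection{Assumptions}
The only standing assumption is the following.
\begin{itemize}
\item[] (A0) The factor $\gamma_l$ and each coordinate of $h_l$ are nondecreasing in $l$.
\end{itemize}
\emph{The basic model always satisfies (A0)}, because there $h_l=(I-\rho P)r$ for all $l$. More generally, suppose that $\gamma_l$ is nondecreasing in $l$, so that later ads lose at least as large a share of the audience as earlier ones. Then (A0) holds if $r_l=r$ and $c_l=c\ge0$ for $l\ge1$. It also holds if $c_l=0$ and $r_l=r+b_l\one$ with fixed fees $b_1\le\dots\le b_L$.

For comparison, \cite{KAB16} assumes that (A1) $r$ is nonincreasing, (A2) $B$ is TP2, (A3) $P$ is TP2, and (A4) $(I-\rho P)r$ is nonincreasing.\footnote{We state (A4) as in~\cite{KAB18}. This is also the form used in the proof in~\cite{KAB16}. TP2 is defined in Appendix~\ref{app:prelim}.} For the continuance sets we use any one of the following conditions.
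\begin{itemize}
\item[] (B1) $r(S)=\min_ir(i)\le0$.
\item[] (B2) $r>0$, and $P(i,j)/r(i)\le P(S,j)/r(S)$ for all $i,j$.
\item[] (B3) $P$ and $B$ are TP2, and there is a vector $w>0$ with $w\ge r$ such that $(Pw)(i)/w(i)$ is nondecreasing in $i$ and $\big(r+\rho P(w-r)\big)(i)/w(i)$ is nonincreasing in $i$.
\end{itemize}
Conditions (B1) and (B2) involve neither the sensor nor $\rho$. For example, (B1) holds if an ad earns nothing in the least engaged state. Taking $w$ to be a large constant vector shows that (A2)--(A4) imply (B3). If $r>0$, the choice $w=r$ replaces (A4) by the requirement that $(Pr)(i)/r(i)$ be nondecreasing, which does not involve $\rho$.

\subsubsection{Main Results}
A set $F$ is \emph{star-shaped about} $\nu$ if $[\pi,\nu]\subset F$ for all $\pi\in F$. Such a set is connected. In the terminology of~\cite{KAB16}, a policy is decreasing on the lines through $e_1$ exactly when its stopping region is star-shaped about $e_1$. It is decreasing on the lines through $e_S$ exactly when its continuance region is star-shaped about $e_S$. Let $\mathcal H=\{\bar\pi\in\Pi:\bar\pi(1)=0\}$. For constant rewards, let $\kappa=\max\{0,-\min_ir(i)\}$.

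\begin{theorem}\label{thm:main}
Assume (A0). For every $P$ and $B$:
\begin{enumerate}[label=\Alph*.]
\item The sets $S^l$ are closed, $S^{l-1}\subset S^l$ for $2\le l\le L$, and the mixing law~\eqref{eq:mix} holds.
\item Every $S^l$ is star-shaped about every point of $S^1$.
\item Suppose the rewards are constant and $r(1)=\max_ir(i)>0$. Then $e_1\in S^1$, and for each $l$ there is a switching curve $\Gamma_l:\mathcal H\to[0,1)$ such that, for $\bar\pi\in\mathcal H$ and $\varepsilon\in[0,1]$,
\[
(1-\varepsilon)\bar\pi+\varepsilon e_1\in S^l\iff\varepsilon\ge\Gamma_l(\bar\pi).
\]
Moreover,
\[
|\Gamma_l(\bar\pi_1)-\Gamma_l(\bar\pi_2)|\le\frac{1+\kappa/r(1)}{1-\rho}\,\|\bar\pi_1-\bar\pi_2\|_1 .
\]
\end{enumerate}
\end{theorem}

The condition on $r$ in part C only labels a best state, since never stopping is optimal when $r\le0$. For nonnegative rewards the Lipschitz constant is $1/(1-\rho)$, whatever the other parameters.

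Part A has a simple interpretation. Define the \emph{reserve} $n(\pi)=\#\{l:\pi\in C^l\}$. It is optimal to show an ad exactly when more than $n(\pi)$ ads remain. The mixing law says that the reserve is subadditive: an owner who is unsure which of two beliefs applies never holds back more ads than the two reserves together.

\begin{theorem}\label{thm:cont}
Assume (A0), constant rewards with $r(1)=\max_ir(i)>0$, and one of (B1), (B2), (B3). Let $\mu^*$ be the optimal policy that continues in case of a tie at $e_S$ and stops in case of any other tie. Its stopping regions are nested and star-shaped about $e_1$. Its continuance regions are star-shaped about $e_S$. Thus all conclusions of~\cite[Theorem~1]{KAB16} hold.
\end{theorem}

Section~\ref{sec:examples} shows that the statement about $e_S$ can fail if no condition is imposed. The two theorems rest on the next three propositions, which are proved in Appendix~\ref{app:direct}. The order $\ge_r$ is the monotone likelihood ratio (MLR) order of Appendix~\ref{app:prelim}.

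\begin{proposition}\label{prop:super}
Under (A0), for $x,z\in\R^S_+$ and $l+m-1\le L$,
\begin{equation}\label{eq:super}
D_{l+m-1}(x+z)\ge D_l(x)+D_m(z).
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:upper}
Under (A0) and constant rewards, for $x,z\in\R^S_+$,
\[
D_l(x+z)-D_l(x)\le(r+\rho\kappa\one)'z,\qquad (GD)_l(x+z)-(GD)_l(x)\le(r+\kappa\one)'z .
\]
\end{proposition}

\begin{proposition}\label{prop:mlr}
Under constant rewards and (B3), $D_l(x)/w'x$ is nondecreasing with respect to $\ge_r$ on $\R_+^S\setminus\{0\}$.
\end{proposition}

\section{Converse: Sensors that Realize Prescribed Stopping Sets}\label{sec:converse}
\subsection{Characterization on a Face}
Let $\Delta$ be the simplex of probability vectors in $\R^d$.
\begin{definition}
A family $F^1\subset\dots\subset F^L$ of closed, possibly empty, subsets of $\Delta$ is \emph{admissible} if it satisfies~\eqref{eq:mix} with $F$ in place of $S$.
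\end{definition}
By Theorem~\ref{thm:main}A, the stopping sets of any model satisfying (A0) meet each face of $\Pi$ in an admissible family. The next theorem shows that every admissible family occurs, already in the basic model.

\begin{theorem}\label{thm:converse}
Fix $d,L\ge1$ and $\rho\in(0,1)$. There exist a finite TP2 transition matrix $P$, a positive nonincreasing reward vector $r$, and a face of $\Pi$ with $d$ vertices, identified with $\Delta$, such that the basic model has the following properties.
\begin{enumerate}[label=\Alph*.]
\item Subsets $F^1,\dots,F^L$ of $\Delta$ form an admissible family if and only if there is a sensor $B$ with a countable alphabet for which
\[
S^l\cap\Delta=F^l,\qquad l=1,\dots,L.
\]
\item Let $(F^l)$ be admissible and let $U^l\subset\Delta\setminus F^l$ be compact. There is a sensor with a finite alphabet for which $D_l>0$ on $F^l$ and $D_l<0$ on $U^l$, for all $l$.
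\end{enumerate}
\end{theorem}

The chain has auxiliary states besides the $d$ designated ones, so the theorem describes the sets on a face and not on all of $\Pi$. In our construction for part A the two actions tie on $F^l$. Part B removes the ties, at the cost of leaving the action unspecified on an arbitrarily thin layer around $F^l$. The chain satisfies (A1) and (A3), so these two assumptions alone force no further structure on a face.

For $L=2$, a pair of closed sets $F^1\subset F^2$ is admissible exactly when $F^1$ is convex and $F^2$ is star-shaped about each point of $F^1$. Thus star-shapedness in Theorem~\ref{thm:main}B cannot be strengthened to convexity. If $F^1$ is empty, $F^2$ can be any closed set. The theorem also gives an exact test of whether finitely many observed decisions can be optimal.

\begin{corollary}\label{cor:data}
Let $\pi_1,\dots,\pi_J\in\Delta$ and $n_1,\dots,n_J\in\{0,\dots,L\}$. Some model satisfying (A0) and having $\Delta$ as a face has reserves $n(\pi_k)=n_k$ for all $k$ if and only if
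\begin{equation}\label{eq:data}
n_k\le\sum_{j\in I}n_j\qquad\text{whenever }\pi_k\in\conv\{\pi_j:j\in I\}.
\end{equation}
In that case there is such a basic model with a finite alphabet and no ties at any $\pi_k$.
\end{corollary}

\subsection{Separation by Forests}
The proof has two steps. We first separate sets using rewards placed on finite trees. We then simulate countably many such trees on a fixed chain.

An \emph{$n$-forest} is a finite nonempty rooted forest with roots at depth $1$, all leaves at depth $n$, and a vector $a_v\in\R^d$ at each node $v$. For a number $\alpha$ and a nonincreasing list $\lambda$, let $\alpha\oplus\lambda$ be the nonincreasing list obtained by inserting $\alpha$ into $\lambda$. For $x\in\R^d$ define, from the leaves upward,
\begin{equation}\label{eq:insert}
\lambda^v(x)=a_v'x\oplus\sum_{u\text{ child of }v}\lambda^u(x).
\end{equation}
Lists are added coordinatewise, and $\lambda^v(x)=(a_v'x)$ at a leaf. The \emph{profile} of the forest is the map
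\[
\Lambda=(\Lambda_1,\dots,\Lambda_n)=\sum_{v\text{ root}}\lambda^v .
\]
Let $\mathcal T_n$ be the set of profiles of $n$-forests.

\begin{proposition}\label{prop:sep}
Let $E_0,\dots,E_{n-1}\subset\R^d$ be compact, possibly empty. Suppose that
\begin{equation}\label{eq:norel}
0\notin\conv\{x_1,\dots,x_k\}\qquad\text{whenever }x_j\in E_{m_j}\text{ and }m_1+\dots+m_k\le n-1 .
\end{equation}
Then there is $\Lambda\in\mathcal T_n$ such that $\Lambda_{m+1}<0$ on $E_m$ for $m=0,\dots,n-1$.
\end{proposition}

For $n=1$ this is the separating hyperplane theorem. For larger $n$ it applies even when the convex hulls of $E_1,\dots,E_{n-1}$ contain the origin.

\begin{proposition}\label{prop:real}
Given $d,L,\rho$, there exist a finite TP2 matrix $P$, a positive nonincreasing vector $r$, a face $\Delta$ and a number $\beta>0$ with the following property. For every finite or countable family $(\Lambda^k)$ in $\mathcal T_{2L}$ there are weights $\epsilon_k>0$ such that, for each $\eta\in[0,\beta/2]$, some sensor gives the basic model the advantages
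\begin{equation}\label{eq:real}
D_l(\pi)=\eta-\sum_k\epsilon_k\Lambda^k_l(\pi),\qquad\pi\in\Delta,\quad l=1,\dots,L.
\end{equation}
The alphabet is countable, and it is finite if the family is finite.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:converse}.

\section{Numerical Examples: Synthetic and Fitted Models}\label{sec:examples}
\subsection{Synthetic Models}
Consider the basic model with $r=(9,3,1)'$, the reward vector of the synthetic example in~\cite{KAB16}. If the last row of $P$ is $(\frac13,\frac13,\frac13)$, then (B2) holds. Theorem~\ref{thm:cont} then applies for every choice of the first two rows, every sensor and every $\rho\in(0,1)$.

Next take a TP2 sensor and the TP2 matrix
\[
P=\begin{bmatrix}1&0&0\\ 1/2&1/2&0\\ 0&1/2&1/2\end{bmatrix}.
\]
Here $(I-\rho P)r=(9-9\rho,\,3-6\rho,\,1-2\rho)'$, so (A4) fails for $\rho>1/2$. The ratios $(Pr)(i)/r(i)$ are $1,2,2$, so (B3) holds with $w=r$ for every $\rho$. Hence (B3) is strictly weaker than (A2)--(A4).

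\subsection{The YouTube Live Model}
The parameters fitted in~\cite{KAB16} are
\[
P=\begin{bmatrix}
0.94&0.06&0&0&0\\ 0.02&0.94&0.04&0&0\\ 0&0.02&0.96&0.02&0\\ 0&0&0.06&0.91&0.03\\ 0&0&0&0.01&0.99
\end{bmatrix},\qquad r=(184,139,102,66,37)'.
\]
The vector $h=(I-\rho P)r$ has $h(4)-h(5)=29-30\rho$. So (A4) fails for $\rho>29/30$, whereas Theorem~\ref{thm:main} gives switching curves for every $\rho<1$.

Monotonicity on lines through $e_S$ does fail in this model. Let $\rho=0.985$ and $u=(184,139,102,69,37)'$. Then $Pu=(181.3,\,138.42,\,102.08,\,70.02,\,37.32)'$, so $u\ge r$ and $u\ge\rho Pu$. Value iteration from zero gives $V_1(x)\le u'x$ for every sensor. Also $D_1(x)\le h'x$ by~\eqref{eq:Phi}. Therefore
\[
D_1(e_5)\ge37-0.985\cdot37.32>0,\qquad D_1(e_4)\le66-0.985\cdot67.29<0 .
\]
With one ad left, the only optimal action is to continue at $e_4$ and to stop at the worse state $e_5$.

\section{Conclusion}
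In the discounted ad scheduling model of~\cite{KAB16}, switching curves and nested, connected stopping sets exist for every transition matrix and every sensor. They follow from an inequality between advantage functions, which persists under (A0) when rewards and retention vary across stages. The resulting mixing law, together with closedness and nesting, characterizes the families of stopping sets that can occur on a face of the belief simplex.

Two questions remain open here. One is to characterize the stopping sets on the whole simplex, with no auxiliary states. The other is to find a condition that is necessary as well as sufficient for monotonicity on lines through $e_S$.

\appendices
\section{Preliminaries and Definitions}\label{app:prelim}
These notions are used only for (B3) and for the TP2 property in Theorem~\ref{thm:converse}. As in~\cite{KAB16}, low indices are the good states.
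\begin{definition}
For nonnegative vectors, $x\ge_r\tilde x$ if $x(j)\tilde x(i)\le x(i)\tilde x(j)$ for all $i<j$. A nonnegative matrix $A$ is TP2 if $A(i,k)A(j,m)\ge A(i,m)A(j,k)$ for all $i<j$ and $k<m$.
\end{definition}
Observations may be relabeled to make $B$ TP2. For Poisson counts with decreasing means, one replaces $y$ by $-y$. We use three standard facts~\cite{Kar68,Kri16}.
\begin{itemize}
\item[] (F1) If $x\ge_r\tilde x$ and $A$ is TP2, then $A'x\ge_rA'\tilde x$.
\item[] (F2) If $x\ge_r\tilde x$ and $z\ge_r\tilde z$, then $x\circ z\ge_r\tilde x\circ\tilde z$, where $\circ$ is the coordinatewise product.
\item[] (F3) If $q\ge_r\tilde q$ are probability vectors on a subset of $\mathbb Z$, there are random variables $I\le\tilde I$ with laws $q$ and $\tilde q$.
\end{itemize}

\section{Proofs of Propositions~\ref{prop:iter}--\ref{prop:mlr} and Theorems~\ref{thm:main} and~\ref{thm:cont}}\label{app:direct}
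\subsection{Proof of Proposition~\ref{prop:iter}}
By~\eqref{eq:bellman},
\[
V_l=r_l'x+\gamma_lKV_{l-1}+D_l^-,\qquad V_{l-1}=c_{l-1}'x+KV_{l-1}+D_{l-1}^+ .
\]
The second identity also holds for $l=1$, with $D_0=0$. Hence
\[
V_l-\gamma_lV_{l-1}=(r_l-\gamma_lc_{l-1})'x-(GD)_l .
\]
Substituting this into the definition of $D_l$ gives $D=\Phi D$.

The errors $\delta^k_l=\|(\Phi^kf)_l-D_l\|$ satisfy $\delta_l^{k+1}\le\rho(\delta^k_{l-1}+\delta^k_l)$, with $\delta^k_0=0$. The matrix of this recursion is nonnegative and triangular, with spectral radius $\rho<1$. So the errors tend to zero.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:super}}
Let $\mathcal C$ be the set of $f\in\mathcal F^L$ that satisfy~\eqref{eq:super} with $f$ in place of $D$. It is closed and contains $0$. By Proposition~\ref{prop:iter} it suffices to show that $\Phi$ maps $\mathcal C$ into itself.

Let $f\in\mathcal C$ and $g=Gf$. Taking $m=2$ and $z=0$ gives $f_1\le\dots\le f_L$. Considering the two signs of $f_l$, we obtain
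\begin{equation}\label{eq:min}
g_l=\min\{f_l,\ \gamma_lf_{l-1}^+\}.
\end{equation}
Let $n=l+m-1\le L$. By~\eqref{eq:min},
\[
g_l(x)+g_m(z)\le f_l(x)+f_m(z)\le f_n(x+z).
\]
To conclude that $g\in\mathcal C$, it remains to prove
\begin{equation}\label{eq:second}
g_l(x)+g_m(z)\le\gamma_nf_{n-1}^+(x+z).
\end{equation}
This is clear if both terms on the left are nonpositive. Otherwise we may assume by symmetry that $g_m(z)>0$. Then $m\ge2$ and $f_{m-1}(z)>0$, so (A0) gives $g_m(z)\le\gamma_nf_{m-1}(z)$. We also have $g_l(x)\le\gamma_nf_l(x)$, in each of two cases:
\begin{itemize}
\item[a.)] If $f_l(x)<0$, then $g_l(x)=f_l(x)\le\gamma_nf_l(x)$, because $\gamma_n\le1$.
\item[b.)] If $f_l(x)\ge0$, then $g_l(x)\le\gamma_lf_{l-1}^+(x)\le\gamma_nf_l(x)$, by (A0).
\end{itemize}
The left side of~\eqref{eq:second} is therefore at most $\gamma_n\big(f_l(x)+f_{m-1}(z)\big)\le\gamma_nf_{n-1}(x+z)$. Thus $g\in\mathcal C$.

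Each map $x\mapsto B_yP'x$ is linear and preserves $\R^S_+$, so $(Kg_1,\dots,Kg_L)\in\mathcal C$. Finally, (A0) gives $h_n'(x+z)\ge h_l'x+h_m'z$. Hence $\Phi f\in\mathcal C$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:upper}}
Put $b=r+\kappa\one\ge0$ and $h=(I-\rho P)r$. Consider the set of $f\in\mathcal C$ such that $f_l(x+z)\le f_l(x)+b'z$ for all $l,x,z$. It is closed and contains $0$. For $f$ in this set, $Gf$ obeys the same bound, by~\eqref{eq:min} and because $b'z\ge0$ and $\gamma_l\le1$. Consequently
\[
(\Phi f)_l(x+z)-(\Phi f)_l(x)\le(h+\rho Pb)'z=(r+\rho\kappa\one)'z\le b'z .
\]
So $\Phi$ maps the set into itself, and the set contains $D$. Taking $f=D$ above gives both inequalities.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:mlr}}
In this proof, monotonicity in $x$ refers to $\ge_r$. Consider the set of $f\in\mathcal F^L$ such that, for all $l$, $f_l(x)\le r'x$ and $f_l(x)/w'x$ is nondecreasing. It is closed, and it contains $f_l=-t\,w'x$ for large $t$. We show that $\Phi$ maps it into itself.

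Take $f$ in this set, fix $l$, and put $g=(Gf)_l$. If $r'x\ge0$, then $g(x)\le f_{l-1}^+(x)\le r'x$. If $r'x<0$, then $g(x)=f_l(x)\le r'x$. Hence $(\Phi f)_l\le(h+\rho Pr)'x=r'x$.

The function $\hat g(x)=g(x)/w'x$ is nondecreasing by~\eqref{eq:Phi}, and $\hat g\le1$ because $r\le w$. Define
\[
q_x(y)=\frac{w'B_yP'x}{w'P'x},\qquad A(x)=\sum_{y:\,q_x(y)>0}q_x(y)\,\hat g(B_yP'x)\le1 .
\]
Let $x\ge_r\tilde x$. The vector $q_x$ is proportional to $B'(w\circ P'x)$, so (F1) and (F2) give $q_x\ge_rq_{\tilde x}$. Since $B$ is TP2, they also give $B_yP'x\ge_rB_{\tilde y}P'\tilde x$ for $y\le\tilde y$. By (F3), $A(x)\ge A(\tilde x)$. Now
\[
\frac{(\Phi f)_l(x)}{w'x}=\frac{\big(r+\rho P(w-r)\big)'x}{w'x}-\rho\,\frac{(Pw)'x}{w'x}\,\big(1-A(x)\big).
\]
A ratio $u'x/w'x$ is the mean of $u(i)/w(i)$ under the law proportional to $w\circ x$. By (B3), (F2) and (F3), the first ratio on the right is nondecreasing. The second ratio and $1-A$ are both nonnegative and nonincreasing. So the right side is nondecreasing, and Proposition~\ref{prop:iter} completes the proof.\hfill$\blacksquare$

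\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Parts A and B:} The sets are closed because $D_l$ is continuous. Nesting is~\eqref{eq:super} with $m=2$ and $z=0$. The mixing law is~\eqref{eq:super} with $x=(1-\varepsilon)\pi$ and $z=\varepsilon\tilde\pi$, by homogeneity. Part B is the case $m=1$.

\textbf{Part C:} Since $V_1\le r(1)$ on $\Pi$, Proposition~\ref{prop:super} gives
\[
D_l(x+z)-D_l(x)\ge D_1(z)\ge r'z-\rho\,r(1)\one'z .
\]
In particular $D_1(e_1)\ge(1-\rho)r(1)>0$, and $t\mapsto D_l(x+te_1)$ increases at rate at least $(1-\rho)r(1)$. Combining the display with Proposition~\ref{prop:upper}, we get
\[
|D_l(x+z)-D_l(x)|\le(r(1)+\kappa)\one'z .
\]
Comparing two points with their coordinatewise minimum shows that $D_l$ is $(r(1)+\kappa)$-Lipschitz in $\|\cdot\|_1$.

Let $\phi(\bar\pi)=\min\{t\ge0:D_l(\bar\pi+te_1)\ge0\}$. For $t\ge0$ we have $D_l(\bar\pi+te_1)\ge0$ exactly when $t\ge\phi(\bar\pi)$. So $\Gamma_l=\phi/(1+\phi)$ is the switching curve. For $s\ge0$,
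\[
D_l\big(\bar\pi_2+(\phi(\bar\pi_1)+s)e_1\big)\ge s(1-\rho)r(1)-(r(1)+\kappa)\|\bar\pi_1-\bar\pi_2\|_1 .
\]
Choosing $s$ to make the right side zero, and then exchanging $\bar\pi_1$ and $\bar\pi_2$, shows that $\phi$ has the stated Lipschitz constant. So does $\Gamma_l$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:cont}}
We first show that, for $\pi\in\Pi$ and $t\ge0$,
\begin{equation}\label{eq:eS}
D_l(\pi)<0\quad\Longrightarrow\quad D_l(\pi+te_S)<0 .
\end{equation}

\textbf{Under (B1):} Here $\kappa=-r(S)$. Proposition~\ref{prop:upper} gives $D_l(\pi+te_S)-D_l(\pi)\le t(1-\rho)r(S)\le0$.

\textbf{Under (B2):} Here $\kappa=0$. By Proposition~\ref{prop:upper}, the function $W(x)=r'x-(GD)_l(x)$ is nondecreasing in each coordinate. By Proposition~\ref{prop:iter}, $D_l=r'x-KW$. Averaging the inequalities $r(S)P(i,j)\le r(i)P(S,j)$ over $i$ with weights $\pi(i)$ gives $r(S)P'\pi\le(r'\pi)P'e_S$. With $s=1+t\,r(S)/r'\pi$ it follows that
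\[
P'(\pi+te_S)\ge sP'\pi,\qquad r'(\pi+te_S)=s\,r'\pi .
\]
Hence $KW(\pi+te_S)\ge sKW(\pi)$, and $D_l(\pi+te_S)\le sD_l(\pi)<0$.

\textbf{Under (B3):} We have $\pi\ge_r\pi+te_S$, and Proposition~\ref{prop:mlr} applies.

Now suppose that $\mu^*$ continues at $\pi\ne e_S$ with $l$ stops left. By~\eqref{eq:eS} it continues on $[\pi,e_S)$. By continuity $D_l(e_S)\le0$, so it also continues at $e_S$. The continuance region is therefore star-shaped about $e_S$.

The stopping region of $\mu^*$ is $S^l$, with $e_S$ removed if $D_l(e_S)=0$. Removing a vertex other than $e_1$ preserves star-shapedness about $e_1$. The regions remain nested because $D_l(e_S)$ is nondecreasing in $l$.\hfill$\blacksquare$

\section{Proofs of Propositions~\ref{prop:sep} and~\ref{prop:real}, Theorem~\ref{thm:converse} and Corollary~\ref{cor:data}}\label{app:converse}
We use four properties of profiles.
\begin{itemize}
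\item[] (T1) Each $\Lambda\in\mathcal T_n$ is continuous, $\Lambda_1\ge\dots\ge\Lambda_n$, and $\Lambda_l(-x)=-\Lambda_{n+1-l}(x)$. This follows by induction from~\eqref{eq:insert}.
\item[] (T2) $\mathcal T_n$ is closed under sums and positive multiples: take disjoint unions, or scale all the vectors. It contains $(b'x,\dots,b'x)$, which is the profile of a path with $b$ at every node.
\item[] (T3) If $\Lambda\in\mathcal T_{n-1}$, then $0\oplus\Lambda\in\mathcal T_n$: join the roots to a new root carrying the zero vector.
\item[] (T4) For each $\Lambda\in\mathcal T_n$ there is $\alpha\ge0$ such that $(\Lambda_l+\alpha\one'x)_{l\le n}$ is the profile of a forest with nonnegative vectors. Indeed, let $m_v$ be the number of leaves in the subtree of $v$, and add $t\,m_v\one$ to each $a_v$, with $t$ large. By induction this adds $t\,m_v\one'x$ to every entry of $\lambda^v(x)$.
\end{itemize}

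\subsection{Proof of Proposition~\ref{prop:sep}}
By~\eqref{eq:norel}, the compact convex set $\conv E_0$ does not contain $0$. So there is $b\in\R^d$ with $b'x<0$ on $E_0$. This settles $n=1$. Let $n\ge2$ and assume the result for $n-1$.

\textbf{Strict inequality at one point:} Fix $m\in\{1,\dots,n-1\}$ and $z\in E_m$. Consider the sets $E_0,\dots,E_{n-2}$, with $E_{m-1}$ replaced by $E_{m-1}\cup\{z\}$. They satisfy~\eqref{eq:norel} with $n-1$ in place of $n$. To see this, suppose that some points $x_j$ with labels $m_j$ violate it, so that $\sum_j m_j\le n-2$. Delete repeated pairs $(x_j,m_j)$. If the pair $(z,m-1)$ occurs, replace it by $(z,m)$. The sum of the labels grows by at most one, which contradicts~\eqref{eq:norel} for the original sets.

By induction there is $\Theta\in\mathcal T_{n-1}$ such that
\[
\Theta_{j+1}<0\ \text{ on }E_j\quad(0\le j\le n-2),\qquad\Theta_m(z)<0 .
\]
Put $\Lambda^{z,m}=0\oplus\Theta\in\mathcal T_n$. For $x\in E_j$, the list $\Theta(x)$ has at most $j$ positive entries. This holds for $j\le n-2$ by the display, and for $j=n-1$ because the list has length $n-1$. Hence
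\[
\Lambda^{z,m}_{j+1}\le0\ \text{ on }E_j\qquad(0\le j\le n-1).
\]
The list $\Theta(z)$ has at most $m-1$ nonnegative entries, so $\Lambda^{z,m}(z)$ has at most $m$. Thus $\Lambda^{z,m}_{m+1}<0$ at $z$, and by continuity on a neighborhood of $z$.

\textbf{Strict inequality everywhere:} For each $m\ge1$, cover $E_m$ by finitely many of these neighborhoods. Let $\Lambda^*$ be the sum of all the corresponding profiles, or the zero profile if there are none. Then $\Lambda^*_{m+1}<0$ on $E_m$ for $m\ge1$, and $\Lambda^*_1\le0$ on $E_0$. By compactness, the profile $\Lambda^*+\epsilon(b'x,\dots,b'x)$ satisfies all the required strict inequalities for small $\epsilon>0$.\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:real}}
The sensor will announce nodes of a forest independently over time. A finite chain cannot store the previous node. It stores random bits instead, and their conditional means penalize any sequence of nodes that is not a path. Put
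\[
N=2L,\qquad p_v=2^{-v-6}\quad(v\ge1),\qquad\beta=(p_1p_2\cdots p_N)^3 .
\]

\textbf{The chain:} The states are an absorbing state $\dagger$ and the words $(i,\xi_1,\dots,\xi_t)$, where $1\le i\le d$, $0\le t\le3L$ and $\xi_s=(\xi_s^1,\dots,\xi_s^6)\in\{0,1\}^6$. We call $t$ the length of the word. A word of length less than $3L$ is extended by a uniformly random letter $\xi_{t+1}$. A word of length $3L$ moves to $\dagger$. The face $\Delta$ is spanned by the $d$ words of length $0$.

Let $[\xi]\in\{0,\dots,63\}$ be the integer with binary digits $\xi$. List $\dagger$ first and then the words by decreasing length. List words of equal length in decreasing lexicographic order of $(i,[\xi_1],\dots,[\xi_t])$. If $j<j'$ are states, every successor of $j$ precedes or equals every successor of $j'$. So $P(j,k')P(j',k)=0$ whenever $j<j'$ and $k<k'$. Hence $P$ is TP2.

\textbf{The reward:} Define a function $Z$ on words by $Z=\beta$ for $t=0$, $Z=0$ for $N<t\le3L$, and
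\begin{equation}\label{eq:Z}
Z=\xi_t^5-\sum_{s=2}^t(\xi_{s-1}^1-\xi_s^3)(\xi_{s-1}^2-\xi_s^4)-2N\sum_{s=1}^t\xi_s^6,\qquad1\le t\le N .
\end{equation}
Choose $R_0>2\max|Z|$ and let
\[
M=R_0\Big(64^{3L}\,i+\sum_{s=1}^t64^{3L-s}\big([\xi_s]-\tfrac{63}2\big)\Big).
\]
Let $R_1=\max|M+Z|$, and choose $R_2>R_1$ with $\rho(R_2+R_1)<R_2-R_1$. Set
\[
r=\rho^{-t}(R_2+M+Z)\ \text{ on words of length }t,\qquad r(\dagger)=\rho^{-3L}(R_2+R_1).
\]
Then $r>0$, and $\dagger$ has the largest reward. By the choice of $R_2$, a longer word has a larger reward than a shorter one. Among words of equal length, a lexicographically larger word has a value of $M$ that is larger by at least $R_0$. So $r$ is nonincreasing in our order. Neither $P$ nor $r$ depends on the family $(\Lambda^k)$.

\textbf{Reduction to the rewards $Z$:} Start the chain from $\pi\in\Delta$. For $t\in\{0,1,\dots,\infty\}$ put
\[
M_t=M(X_{\min(t,3L)}),\qquad Z_t=\rho^tr(X_t)-R_2-M_t .
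\]
Here $t=\infty$ stands for an unused stop, and then $\rho^tr(X_t)$ is read as $0$. We have $Z_t=Z(X_t)$ for $t\le3L$. For $t>3L$ we have $Z_t<0$, by the choice of $R_2$ and because $|M_{3L}|\le R_1$.

For every sensor, $M_t$ is a bounded martingale in the filtration generated by the states and observations. By optional stopping, a strategy with stopping times $\tau_1,\dots,\tau_l$ has expected reward
\[
l(R_2+\E M_0)+\E\sum_{j=1}^lZ_{\tau_j}.
\]
The first term does not depend on the strategy. So $D_l(\pi)$ can be computed from the undiscounted rewards $Z_t$. After time $N$ these are nonpositive, and the first $L$ of them are zero. Stops that remain after time $N$ therefore have value zero.

\textbf{The forest:} By (T4), choose for each $k$ an $N$-forest with nonnegative vectors and profile $(\Lambda^k_l+\alpha_k\one'x)_{l\le N}$. Let $\mathcal V$ be the disjoint union of these forests and one extra path with $N$ nodes. Number the nodes of the extra path $1,\dots,N$, and number all other nodes by distinct integers greater than $N$. Let $\pa(v)$ be the parent of $v$, with $\pa(v)=0$ for a root. Let $\bar p_v$ be the product of $p_u$ over the path from the root to $v$, including both ends.

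Multiply the vectors of the $k$th forest by $\epsilon_k>0$. Since each forest is finite, we can choose the $\epsilon_k$ so small that $\alpha:=\sum_k\epsilon_k\alpha_k\le\beta/2$ and
\begin{equation}\label{eq:small}
0\le a_v(i)\le\bar p_v^{\,3}\qquad\text{for all }v\text{ and }i .
\end{equation}
Give each node of the extra path the vector $(\beta-\alpha-\eta)\one$, which also satisfies~\eqref{eq:small}. For $\pi\in\Delta$ we then have
\begin{equation}\label{eq:roots}
\sum_{v\text{ root}}\lambda^v_l(\pi)=\beta-\eta+\sum_k\epsilon_k\Lambda^k_l(\pi).
\end{equation}
The terms on the left are nonnegative, and their sum is at most $\sum_v\bar p_v^{\,3}<\infty$. So both series converge.

\textbf{The sensor:} The alphabet is $\mathcal V\cup\{0\}$, and we call $0$ the blank. Let $q_{v,i}$ be the law of six independent bits with means
\[
2^{-v},\quad2^{-v},\quad2^{-\pa(v)},\quad2^{-\pa(v)},\quad a_v(i)/\bar p_v,\quad0 .
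\]
In a state $(i,\xi_1,\dots,\xi_t)$ with $1\le t\le N$, the sensor emits each node $v$ of depth $t$ with probability $2^{-v}q_{v,i}(\xi_t)$. It emits the blank with the remaining probability. In all other states it emits the blank.

Given $i$, the pairs $(\xi_t,Y_t)$, $1\le t\le N$, are independent. A node $v$ of depth $t$ is emitted at time $t$ with probability $p_v$, whatever $i$ is. So the observations are independent of $i$. Given $i$ and $Y_t=v$, the letter $\xi_t$ has law $q_{v,i}$. The event $\xi_t^6=1$ has probability $1/2$ and forces a blank. Its conditional probability given $i$ and $Y_t=0$ is therefore at least $1/2$.

\textbf{Conditional rewards:} For $1\le t\le N$, call a history $(y_1,\dots,y_t)$ \emph{proper} if it is a path in $\mathcal V$ starting at a root. Let $\bar Z=\E[Z_t\mid i,y_1,\dots,y_t]$. If the history contains a blank, then~\eqref{eq:Z} gives $\bar Z\le1+(N-1)-2N\cdot\frac12=0$. If it contains no blank, then
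\[
\bar Z=\frac{a_{y_t}(i)}{\bar p_{y_t}}-\sum_{s=2}^t\big(2^{-y_{s-1}}-2^{-\pa(y_s)}\big)^2 .
\]
For a proper history the sum vanishes. For an improper one, take the largest $s$ with $y_{s-1}\ne\pa(y_s)$, and put $u=\pa(y_s)$. Then $u$ is an ancestor of $y_t$. By~\eqref{eq:small}, the $s$th square is at least
\[
2^{-2u-2}\ge p_u^2\ge\bar p_{y_t}^{\,2}\ge a_{y_t}(i)/\bar p_{y_t},
\]
so again $\bar Z\le0$. Every extension of an improper history is improper. Hence the optimal value at an improper history is zero. The proper history ending at $v$ has probability $\bar p_v$, and its conditional reward given the observations is $a_v'\pi/\bar p_v$.

\textbf{Backward induction:} Let $J_l(v)$ be $\bar p_v$ times the optimal value at the proper history ending at $v$, when $l\le L$ stops remain. Then $J_0(v)=0$, and
\[
J_l(v)=\max\Big\{a_v'\pi+\sum_{u\text{ child of }v}J_{l-1}(u),\ \ \sum_{u\text{ child of }v}J_l(u)\Big\},
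\]
where the sums are zero at a leaf. All entries of the lists $\lambda^v(\pi)$ are nonnegative, and we extend these lists by zeros. For a nonincreasing list $\lambda$ and a number $a$, the sum of the first $l$ entries of $a\oplus\lambda$ is
\[
\max\{a+\lambda_1+\dots+\lambda_{l-1},\ \lambda_1+\dots+\lambda_l\}.
\]
Induction from the leaves, using~\eqref{eq:insert}, gives $J_l(v)=\lambda^v_1(\pi)+\dots+\lambda^v_l(\pi)$. At time $0$ the reward for stopping is $\beta$, so
\[
D_l(\pi)=\beta+\sum_{v\text{ root}}\big(J_{l-1}(v)-J_l(v)\big)=\beta-\sum_{v\text{ root}}\lambda_l^v(\pi).
\]
Together with~\eqref{eq:roots}, this proves~\eqref{eq:real}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:converse}}
Take $P$, $r$ and $\Delta$ from Proposition~\ref{prop:real}. Admissibility is necessary by Theorem~\ref{thm:main}A. Conversely, let $(F^l)$ be admissible. Induction on $k$ shows that
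\begin{equation}\label{eq:many}
x_j\in F^{m_j+1},\quad m=m_1+\dots+m_k\le L-1\qquad\Longrightarrow\qquad\conv\{x_1,\dots,x_k\}\subset F^{m+1}.
\end{equation}

\textbf{Excluding one prior:} Fix $n\le L$ and $\pi\in\Delta\setminus F^n$. Put $E_0=F^1\cup\{-\pi\}$ and $E_m=F^{m+1}$ for $1\le m\le n-1$. We check~\eqref{eq:norel}. Suppose that a convex combination of points $x_j\in E_{m_j}$ vanishes, with $\sum_jm_j\le n-1$. Summing coordinates shows that $-\pi$ carries total weight $1/2$. So $\pi$ is a convex combination of the remaining points. By~\eqref{eq:many} and nesting, $\pi\in F^n$, a contradiction.

Proposition~\ref{prop:sep} now gives $\Theta\in\mathcal T_n$ with $\Theta_l<0$ on $F^l$ for $l\le n$, and with $\Theta_1(-\pi)<0$. By (T1), $\Theta_n(\pi)>0$. Use (T3) to insert $2L-n\ge L$ zeros. The resulting profile $\Lambda\in\mathcal T_{2L}$ has $\Lambda_l=\Theta_l^+$ for $l\le n$ and $\Lambda_l=0$ for $n<l\le L$. In particular $\Lambda_n(\pi)>0$, and
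\begin{equation}\label{eq:bump}
\Lambda_l\ge0\ \text{ on }\Delta,\qquad\Lambda_l=0\ \text{ on }F^l\qquad(1\le l\le L).
\end{equation}

\textbf{Part A:} For each $n$, the relatively open sets $\{\Lambda_n>0\}$ obtained in this way cover $\Delta\setminus F^n$. Choose a countable subcover for each $n$, and let $(\Lambda^k)$ list all the chosen profiles. Apply Proposition~\ref{prop:real} with $\eta=0$. By~\eqref{eq:real} and~\eqref{eq:bump}, $D_l=0$ on $F^l$ and $D_l<0$ on $\Delta\setminus F^l$. Hence $S^l\cap\Delta=F^l$.

\textbf{Part B:} Choose instead a finite subcover of each $U^n$. The function $\sum_k\epsilon_k\Lambda_l^k$ is then continuous, zero on $F^l$ and positive on $U^l$. Take $\eta\in(0,\beta/2]$ smaller than its minimum over $U^l$, for every $l$ with $U^l\ne\emptyset$. Then $D_l=\eta>0$ on $F^l$ and $D_l<0$ on $U^l$.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:data}}
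Necessity follows from~\eqref{eq:many} applied to the stopping sets; the inequality in~\eqref{eq:data} is trivial when its right side is at least $L$.

For sufficiency, let $F^l$ be the union of the polytopes $\conv\{\pi_j:j\in I\}$ over all $I$ with $\sum_{j\in I}n_j\le l-1$. These sets are closed and nested. Taking the union of two index sets shows that they satisfy the mixing law. By~\eqref{eq:data}, $\pi_k\in F^l$ if and only if $n_k\le l-1$. Apply Theorem~\ref{thm:converse}B with $U^l=\{\pi_k:n_k\ge l\}$.\hfill$\blacksquare$

\end{document}
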